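\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Low-rank approximation of complex tensors of high order]{Multi-species spherical models with many replicas: low-rank approximation of complex tensors of high order}
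\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ground state of a pure multi-species spherical spin glass gives the best rank-one approximation of its tensor of couplings. We study approximation by a number of rank-one terms proportional to the generic rank, for complex $n\times\cdots\times n$ tensors whose order $p$ tends to infinity, uniformly in $n\geq2$. We prove that with a fraction $\gamma\in(0,1)$ of the generic rank, \emph{every} such tensor can be approximated with relative squared error $p^{-\gamma/(1-\gamma)+o(1)}$, and that for a Gaussian tensor this exponent is optimal. More generally, we compute the asymptotic rank needed to approximate a Gaussian tensor with any relative squared error $\epsilon\leq1/2$. No tensor needs asymptotically more, provided that $\log(1/\epsilon)/\log\log p\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

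In a multi-species spherical spin glass, a configuration consists of one unit vector for each species. If every interaction involves exactly one spin of each species, the Hamiltonian is a multilinear form, and maximizing it amounts to approximating the tensor of couplings by a tensor of rank one. Subag \cite{SubagI} developed a TAP approach for multi-species models, based on the free energy of a large but fixed number of replicas with constrained overlaps, and used it in \cite{SubagII} to compute the ground state energy of the pure models. In this paper we let the number of replicas grow until they have a positive fraction as many degrees of freedom as the couplings. The problem then becomes that of low-rank approximation. We treat arbitrary couplings as well as Gaussian ones.

We work over the complex numbers, with $p$ species of dimension $n\geq2$. Let
\[
V=V_{p}=(\C^{n})^{\otimes p},\qquad D=D_{p}=n^{p},\qquad N=N_{p}=p(n-1).
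\]
We equip $V$ with its standard inner product, linear in the second argument, and the Euclidean norm $\|\cdot\|$. The \emph{configuration space} $S$ is the product of $p$ unit spheres of $\C^{n}$, and $\mu$ is the uniform measure on it. For $x,x'\in S$ put
\[
\Phi(x)=x_{1}\otimes\cdots\otimes x_{p},\qquad\xi(x,x')=\langle\Phi(x),\Phi(x')\rangle=\prod_{s\leq p}\langle x_{s},x'_{s}\rangle.
\]
A tensor $T\in V$ defines the \emph{Hamiltonian} $H_{T}(x)=\langle\Phi(x),T\rangle$. A \emph{standard Gaussian tensor} $G$ has i.i.d. centered complex Gaussian entries of variance $1$, and $H_{G}$ has covariance $\xi$.

The rank of a tensor is the least number of multiples of vectors $\Phi(x)$ which sum to it. Let $\Sigma_{r}$ be the closure of the set of tensors of rank at most $r$. The least $r$ with $T\in\Sigma_{r}$ is the \emph{border rank} of $T$, and the least $r$ with $\Sigma_{r}=V$ is the \emph{generic rank}. The latter is at least $D/(N+1)$ by counting parameters. For $p\geq3$ it is at most $D/(N+1)+n$, by a theorem of Abo, Ottaviani and Peterson \cite[Theorem 5.2]{AOP}. So it is asymptotic to $D/N$ as $p\to\infty$, and for large $p$,
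\begin{equation}
\text{every tensor in }V\text{ has border rank at most }D/N.\label{eq:generic}
\end{equation}

\begin{defn}
For $T\neq0$, the error at rank $r$ and the approximate rank are
\[
\Delta(T,r)=\min_{X\in\Sigma_{r}}\frac{\|T-X\|^{2}}{\|T\|^{2}},\qquad r_{\epsilon}(T)=\min\{r:\,\Delta(T,r)\leq\epsilon\}.
\]
\end{defn}

Expanding the square shows that this is a ground state problem for $r$ replicas which interact through their overlaps,
\[
\|T\|^{2}\big(1-\Delta(T,r)\big)=\sup_{a_{i}\in\C,\,x^{i}\in S}\Big\{2\re\sum_{i\leq r}\bar{a}_{i}H_{T}(x^{i})-\sum_{i,j\leq r}\bar{a}_{i}a_{j}\xi(x^{i},x^{j})\Big\}.
\]
For matrices it is solved by the Eckart--Young theorem \cite{EY}. For $p\geq3$ there is no singular value decomposition to truncate, and the supremum need not be attained \cite{dSL}.

In the following theorems $p\to\infty$ and $n=n(p)\geq2$ is an arbitrary sequence. Equivalently, the error terms are uniform in $n$. The results thus apply to $n=2$, and also when $n\to\infty$ is taken before $p\to\infty$.

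\begin{thm}[Proportional rank]\label{thm:main}
Fix $\gamma\in(0,1)$ and let $r=\lfloor\gamma D/N\rfloor$. As $p\to\infty$,
\[
\max_{T\in V\setminus\{0\}}\Delta(T,r)=p^{-\frac{\gamma}{1-\gamma}+o(1)}.
\]
Moreover, $\Delta(G,r)=p^{-\frac{\gamma}{1-\gamma}+o(1)}$ with probability tending to $1$.
\end{thm}

For example, every state of $p$ qubits is within squared distance $p^{-1+o(1)}$ of a superposition of $2^{p}/(2p)$ product states, half the number needed to represent a generic state exactly. Matrices behave differently: at half the generic rank, the identity matrix has error $1/2$.

Theorem \ref{thm:main} is the case $\epsilon=p^{-t}$ of the next result.

\begin{thm}[Approximate rank]\label{thm:rank}
Let $\epsilon=\epsilon(p)\in(0,1/2]$. As $p\to\infty$, with probability tending to $1$,
\begin{equation}
r_{\epsilon}(G)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(p/\epsilon)}\,\frac{D}{N}.\label{eq:rankG}
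\end{equation}
Moreover,
\begin{equation}
\max_{T\in V\setminus\{0\}}r_{\epsilon}(T)\leq(1+o(1))\,\frac{\log(1/\epsilon)+20\log\log p}{\log(p/\epsilon)}\,\frac{D}{N}.\label{eq:rankT}
\end{equation}
In particular, if $\log(1/\epsilon)/\log\log p\to\infty$, then Gaussian tensors have asymptotically the largest approximate rank of all tensors in $V$.
\end{thm}

Heuristically, a replica has $N$ complex degrees of freedom, and each of them carries an entropy $\log p+\log(1/\epsilon)$. The first term counts the macroscopically distinct states. The second locates the replica inside a state, like the volume term in the TAP representation of \cite{SubagI}. Formula (\ref{eq:rankG}) says that the total, $rN\log(p/\epsilon)$, matches the entropy $D\log(1/\epsilon)$ needed to describe $G$. Thus essentially none of it is wasted.

Our results have three limitations. They concern complex tensors of large order, Theorem \ref{thm:main} identifies the exponent only, and we do not know whether the term $\log\log p$ in (\ref{eq:rankT}) can be removed.

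Most earlier work concerns $r=1$. For real Gaussian couplings and fixed $p$, Subag's formula \cite{SubagII} for the ground state energy assumed the convergence of certain free energies, which Chen and Mourrat \cite{CM} have since proved. Bates and Sohn \cite{BS} treated balanced models, and Dartois and McKenna \cite{DM1,DM2} proved upper bounds for real and complex tensors. For many qubits see \cite{GFE}. For arbitrary couplings the rank-one problem is that of the best rank-one approximation ratio, studied by Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU} and by Kozhasov and Tonelli-Cueto \cite{KTC}. Whether Gaussian tensors are asymptotically extremal for $r=1$ is, as far as we know, open, and we do not settle it. The approximations which give (\ref{eq:rankT}) rely on cancellations among many terms, and do not yield a single good term.

For general $r$, Zhang and Kileel \cite{ZK} bounded the covering numbers of sets of low-rank tensors, which limits how well random tensors can be approximated. De and Kunisky \cite{DK} studied central limit theorems for sums of independent rank-one tensors. We are not aware of earlier matching upper and lower bounds for the best approximation at proportional rank, for either Gaussian or worst-case tensors.

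Section \ref{sec:outline} states the intermediate results and explains how they fit together. The lower bound is proved in Section \ref{sec:lower}. Sections \ref{sec:hide} and \ref{sec:absorb} construct approximations of Gaussian tensors, and Section \ref{sec:transfer} passes from Gaussian to arbitrary tensors. The two theorems are deduced in Section \ref{sec:final}.

\section{\label{sec:outline}Intermediate results and outline of the proofs}

Throughout, ``for large $p$'' means for $p\geq p_{0}$ and all $n\geq2$. The threshold $p_{0}$ and the constants $C$ may depend on parameters declared fixed, but not on $n$. We often use that
\begin{equation}
\log D\leq N\qquad\text{and}\qquad p,\,n,\,N=D^{o(1)}.\label{eq:sizes}
\end{equation}
We write $\W(X,Y)$ for the infimum of $\E\|X-Y\|$ over all couplings. By Kantorovich duality it equals the supremum of $\E h(X)-\E h(Y)$ over $1$-Lipschitz functions $h$. Adding the same independent vector to $X$ and $Y$ does not increase $\W$.

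The lower bounds come from the following non-asymptotic estimate.

\begin{prop}[Lower bound]\label{prop:lower}
For $n,p\geq2$, $\epsilon\in(0,1)$, $\gamma\in(0,1]$ and $r\leq\gamma D/N$,
\[
\P\big(\Delta(G,r)\leq\epsilon\big)\leq D\,\epsilon^{D-2}\Big(\frac{2ep}{\gamma\epsilon}\Big)^{(1+1/p)\gamma D}.
\]
\end{prop}

The upper bounds take four steps. The first uses only the entropy $\log p$. We add rank-one tensors of increasing size to a small Gaussian noise, in such a way that the sum stays almost Gaussian. This is the successive refinement scheme of sparse regression codes \cite{VST}, run backwards.

\begin{prop}[Successive approximation]\label{prop:ladder}
Fix $\delta\in(0,1/4)$ and $t>0$. For large $p$ and $p^{-t}\leq\epsilon<1$ there is a random tensor $X$ of rank at most
\[
(1+2\delta)\frac{\log(1/\epsilon)}{\log p}\frac{D}{N}+1
\]
such that $\W(X+\sqrt{\epsilon}\,W,G)\leq D^{4/9}$, where $W$ is standard Gaussian and independent of $X$.
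\end{prop}

This alone gives the exponent $\gamma$ in place of $\gamma/(1-\gamma)$. In the second step each replica does two jobs. Its coarse position improves one block of the tensor, while its fine position helps to cancel another block almost exactly.

To formulate this, consider tuples $\bT=(T_{0},\ldots,T_{m})\in V^{m+1}$, $m\geq0$. A \emph{link} is a tuple $(w_{0}\phi,\ldots,w_{m}\phi)$, where $\phi\in V$ has rank one, $w_{l}\in\C$, and at most one of $w_{1},\ldots,w_{m}$ is nonzero. For $\be=(\epsilon_{0},\ldots,\epsilon_{m})$ with positive entries, let $\rk(\bT;\be)$ be the least number of links whose sum $(X_{0},\ldots,X_{m})$ satisfies
\[
\|T_{l}-X_{l}\|^{2}<\epsilon_{l}\dim V,\qquad0\leq l\leq m.
\]
By (\ref{eq:generic}), $\rk(\bT;\be)\leq(m+1)D/N$. Let $\bG$ denote a tuple of independent standard Gaussian tensors in $V_{p}$.

\begin{prop}[Two jobs for each replica]\label{prop:star}
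Fix $\delta\in(0,1/4)$, $t>0$ and an integer $m\geq1/\delta$. Let $\epsilon_{0}=p^{-t}$ and $\epsilon_{l}=p^{-(1-2\delta)/m}$ for $1\leq l\leq m$. For large $p$,
\[
\E\rk(\bG;\be)\leq(1+8\delta)D/N.
\]
\end{prop}

The third step removes the Gaussian assumption. Up to a tensor of negligible rank and a small error, every tensor is the difference of two dependent Gaussian tensors which are not much larger than it.

\begin{prop}[Randomization]\label{prop:random}
Fix $t>0$. For large $p$ there is a number $1\leq K\leq2\log^{9}p$ with the following property. For every $T\in V$ with $\|T\|^{2}\leq D$ there are, on one probability space, standard Gaussian tensors $G,G'$ and a random tensor $X$ of expected border rank at most $CD/(N\log^{2}p)$, such that almost surely
\[
\|T-X-K(G-G')\|\leq p^{-t}\sqrt{D}.
\]
\end{prop}

Approximating $G$ and $G'$ separately would double the rank. We avoid this by cutting $T$ into slices and using the same $G'$ for all of them, so that it is paid for only once. Adding noise to turn a worst-case instance into a random one is familiar from dithered quantization \cite{Ziv} and from lattice problems \cite{MR}.

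\begin{prop}[From Gaussian to arbitrary tensors]\label{prop:transfer}
Fix $t>0$ and integers $m\geq0$, $M\geq2$. Let $b$ be the least integer with $n^{b}\geq M$. For large $p$, all $\epsilon_{l}\in[p^{-t},1]$ and every $\bT\in V_{p+b}^{m+1}$ with $\|T_{l}\|^{2}\leq D_{p+b}$,
\[
\rk\big(\bT;(\log p)^{19}\be\big)\leq(n^{b}+1)\Big(\E\rk(\bG;\be)+\frac{CD_{p}}{N_{p}\log^{2}p}\Big).
\]
\end{prop}

\begin{cor}\label{cor:star}
Fix $\delta\in(0,1/4)$, $t>0$ and an integer $m\geq1/\delta$. For large $p$ and every $\bT\in V^{m+1}$ there is a sum $(X_{0},\ldots,X_{m})$ of at most $(1+9\delta)D/N$ links such that
\[
\|T_{0}-X_{0}\|^{2}\leq p^{-t}\|T_{0}\|^{2},\qquad\|T_{l}-X_{l}\|^{2}\leq p^{-(1-3\delta)/m}\|T_{l}\|^{2}\quad(1\leq l\leq m).
\]
\end{cor}

\begin{proof}
Multiplying the components of a link by scalars gives a link, so we may assume that $\|T_{l}\|^{2}=D$ for all $l$. Apply Propositions \ref{prop:star} and \ref{prop:transfer} at order $p-b$, with $t+1$ in place of $t$ and with $M$ large. Since $b\leq M$, the number of links is at most $(1+1/M)(1+8\delta+o(1))D/N$. The slack in the exponents absorbs the factor $\log^{19}p$.
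\end{proof}

In the last step we cut a tensor into blocks and cancel a fraction $\gamma$ of them by Corollary \ref{cor:star}. Each cancellation also earns a factor of almost $1/p$, shared among the surviving blocks. There are $\gamma/(1-\gamma)$ cancelled blocks for each survivor, and this is the exponent of Theorem \ref{thm:main}.

Several proofs use the tangent spaces of the set of rank-one tensors. For $x\in S$ let $\pi_{s}$ be the projection on $\C x_{s}$, and set
\[
P_{x}=\sum_{s\leq p}\pi_{1}\otimes\cdots\otimes(I-\pi_{s})\otimes\cdots\otimes\pi_{p}.
\]
This is an orthogonal projection of rank $N$. The derivative $d\Phi(x)$ maps $\bigoplus_{s}x_{s}^{\perp}$ isometrically onto its range. Every tensor in that range is a limit of difference quotients of $\Phi$, so it has border rank at most $2$. For $x\sim\mu$,
\begin{equation}
\E\,\Phi(x)\Phi(x)^{*}=\frac{1}{D}I,\qquad\E P_{x}=\frac{N}{D}I.\label{eq:iso}
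\end{equation}
The estimates we need on the overlap of independent configurations are collected in Lemma \ref{lem:overlap} in the Appendix.

\section{\label{sec:lower}The lower bound: proof of Proposition \ref{prop:lower}}

We use the method of moments in the symmetric subspace, which has been applied to rank-one tensors in \cite{Harrow,DM2}. We may assume that $r\geq1$. Let $k=\lceil(D-1)/\epsilon\rceil-D$, so that $k\geq0$ and $D+k\leq D/\epsilon$. Let $\Pi$ be the projection on the span of $\{X^{\otimes k}:\,X\in\Sigma_{r}\}$.

The tensors
\[
X=\sum_{i\leq r}a_{i}\,(1,z_{i,1})\otimes\cdots\otimes(1,z_{i,p}),\qquad a_{i}\in\C,\quad z_{i,s}\in\C^{n-1},
\]
are dense in $\Sigma_{r}$. Split the parameters into the group $(a_{i})_{i}$ and the $p$ groups $(z_{i,s})_{i}$. Each group has at most $j=r(n-1)\leq\gamma D/p$ variables, and $X^{\otimes k}$ is a polynomial of degree at most $k$ in each group. Its values lie in the span of its coefficients. Hence,
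\begin{equation}
\tr\Pi\leq\binom{k+j}{j}^{p+1}\leq\Big(\frac{2eD}{\epsilon j}\Big)^{j(p+1)}\leq\Big(\frac{2ep}{\gamma\epsilon}\Big)^{(1+1/p)\gamma D},\label{eq:hilbert}
\end{equation}
where we used that the third expression increases in $j$ on $(0,D]$.

Put $\hat{G}=G/\|G\|$. If $\Delta(G,r)\leq\epsilon$, then $|\langle X,\hat{G}\rangle|^{2}\geq1-\epsilon$ for some unit vector $X\in\Sigma_{r}$, and so $\|\Pi\hat{G}^{\otimes k}\|^{2}\geq(1-\epsilon)^{k}$. By Schur's lemma, $\hat{G}^{\otimes k}$ is isotropic in the $k$-th symmetric power of $V$. Markov's inequality gives
\[
\P\big(\Delta(G,r)\leq\epsilon\big)\leq\frac{\tr\Pi}{\binom{D+k-1}{k}(1-\epsilon)^{k}}.
\]
Our choice of $k$ makes $D-1$ a mode of the binomial law with parameters $D+k-1$ and $\epsilon$. Therefore $\binom{D+k-1}{k}(1-\epsilon)^{k}\epsilon^{D-1}\geq1/(D+k)\geq\epsilon/D$. Together with (\ref{eq:hilbert}), this proves the proposition.\qed

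\section{\label{sec:hide}Hiding replicas in noise: proof of Proposition \ref{prop:ladder}}

Let $W$ be a standard Gaussian vector in a complex Euclidean space. The density of $W+v$ with respect to $W$, and its projection on the polynomials of degree at most $2$, are
\[
\ell_{v}(y)=e^{2\re\langle v,y\rangle-\|v\|^{2}},\qquad q_{v}(y)=1+2\re\langle v,y\rangle+2(\re\langle v,y\rangle)^{2}-\|v\|^{2}.
\]
Write $(f,f')=\E f(W)f'(W)$ and $\|f\|_{2}^{2}=(f,f)$. With $z=2\re\langle v,v'\rangle$,
\begin{equation}
(\ell_{v},\ell_{v'})=e^{z},\qquad(\ell_{v},q_{v'})=(q_{v},q_{v'})=1+z+z^{2}/2.\label{eq:kernel}
\end{equation}
If $h$ is $1$-Lipschitz and $\E h(W)=0$, then $\|h\|_{2}\leq1$ by the Gaussian Poincar\'e inequality.

We bound the terms of higher degree by moments of the overlap of independent configurations, in the spirit of Chatterjee's variance bound \cite{Chatterjee} as it is used in \cite{SubagI}. To reach the sharp amplitude we truncate the likelihood ratio, as in Perry, Wein and Bandeira \cite{PWB}.

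\begin{lem}\label{lem:step}
Fix $\delta\in(0,1)$. Let $W_{0},W_{1}$ be standard Gaussian tensors, $x\sim\mu$, and $\theta$ a uniform complex phase, all independent. For large $p$ and all $\alpha,\beta\geq0$ with $\alpha^{2}+\beta^{2}\leq(1-\delta)N\log p$,
\[
\W\Big(\big(W_{0}+\alpha\Phi(x),\,W_{1}+\beta\theta\Phi(x)\big),\ \big(\sqrt{1+\alpha^{2}/D}\,W_{0},\,\sqrt{1+\beta^{2}/D}\,W_{1}\big)\Big)\leq D^{-5/9}.
\]
\end{lem}

\begin{proof}
Set $W=(W_{0},W_{1})$, $v=(\alpha\Phi(x),\beta\theta\Phi(x))$ and $\lambda=\|v\|^{2}=\alpha^{2}+\beta^{2}$. Let $\hat{v}$ be an independent centered complex Gaussian vector with covariance $\Gamma=D^{-1}(\alpha^{2}I\oplus\beta^{2}I)$. We must compare $W+v$ with $W+\hat{v}$. By (\ref{eq:iso}) and invariance under a global phase, $v$ and $\hat{v}$ have the same first two moments as real vectors. So $\E q_{v}=\E q_{\hat{v}}=:q$. Let $h$ be $1$-Lipschitz with $\E h(W)=0$. We show that both $\E h(W+\hat{v})$ and $\E h(W+v)$ are close to $(h,q)$.

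Since $\tr\Gamma^{2}\leq\lambda^{2}/D$, (\ref{eq:kernel}) gives
\begin{equation}
|\E h(W+\hat{v})-(h,q)|^{2}\leq\|\E\ell_{\hat{v}}-q\|_{2}^{2}=\det(I-\Gamma^{2})^{-1}-1-\tr\Gamma^{2}\leq D^{-2+o(1)}.\label{eq:gausspart}
\end{equation}

Let $\Lambda=p^{(1-\delta/2)N}$ and $\tilde{\ell}_{v}=\ell_{v}\mathbf{1}\{\ell_{v}\leq\Lambda\}$. Given $v$, the variable $\log\ell_{v}(W+v)$ is normal with mean $\lambda$ and variance $2\lambda$. So $\ell_{v}(W+v)>\Lambda$ with probability at most $p^{-\delta^{2}N/16}$, which by (\ref{eq:sizes}) is at most $D^{-6}$ for large $p$. Let $v'$ be an independent copy of $v$, built from $x'$. By Cauchy--Schwarz under the law of $W+v$,
\begin{equation}
|(h,\ell_{v}-\tilde{\ell}_{v})|+|(q_{v'},\ell_{v}-\tilde{\ell}_{v})|\leq C(1+\lambda)^{2}D^{-3}\leq D^{-2}.\label{eq:trunc}
\end{equation}

It remains to bound $\|\E\tilde{\ell}_{v}-q\|_{2}^{2}=\E(\tilde{\ell}_{v}-q_{v},\tilde{\ell}_{v'}-q_{v'})$. Write $\xi=\xi(x,x')$. The inner product is always at most $3\Lambda$, because $\|\tilde{\ell}_{v}\|_{2}^{2}\leq\Lambda$ and $\|q_{v}\|_{2}^{2}\leq2(1+\lambda)^{2}$. By Lemma \ref{lem:overlap}(ii), the event $|\xi|>1/32$ contributes at most $3(32^{2}p^{-\delta/2})^{N}\leq D^{-2}$.

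On the complement we use $(\tilde{\ell}_{v},\tilde{\ell}_{v'})\leq e^{z}$. With (\ref{eq:kernel}) and (\ref{eq:trunc}), this bounds the inner product by
\[
e^{z}-1-z-z^{2}/2+2D^{-2}\leq|z|^{3}e^{|z|}+2D^{-2}.
\]
Here $|z|\leq2\lambda|\xi|$, and $8\lambda|\xi|\leq\frac{1}{4}N\log p\cdot\min(1,p^{2}|\xi|)$ when $|\xi|\leq1/32$. By H\"older's inequality and Lemma \ref{lem:overlap}(i),(iii),
\[
\E\big[|z|^{3}e^{|z|};\,|\xi|\leq1/32\big]\leq(2\lambda)^{3}(\E|\xi|^{4})^{3/4}N^{1/4}\leq D^{-9/8+o(1)}.
\]
Thus $|\E h(W+v)-(h,q)|\leq D^{-9/16+o(1)}$. Since $9/16>5/9$, the lemma follows from this and (\ref{eq:gau§sspart}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ladder}]
Put $\lambda=(1-\delta)N\log p$ and $R=\lceil\log(1/\epsilon)/\log(1+\lambda/D)\rceil$. For large $p$, $R$ satisfies the stated bound, and $R\leq D$. Let $\sigma_{i}^{2}=\epsilon^{1-i/R}$ and $a_{i}^{2}=D(\sigma_{i}^{2}-\sigma_{i-1}^{2})\leq\lambda\sigma_{i-1}^{2}$. Take $X=\sum_{i\leq R}a_{i}\Phi(x^{i})$ with independent $x^{i}\sim\mu$. By Lemma \ref{lem:step} with $\beta=0$,
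\[
\W\big(\sigma_{i-1}W+a_{i}\Phi(x^{i}),\,\sigma_{i}W\big)\leq D^{-5/9}.
\]
Add the independent terms with index larger than $i$ to both sides, and sum over $i$ by the triangle inequality.
\end{proof}

\section{\label{sec:absorb}Absorbing the noise: proof of Proposition \ref{prop:star}}

In this section $\delta\in(0,1/4)$ is fixed, $x^{1},\ldots,x^{R}$ are independent with law $\mu$, and
\begin{equation}
\alpha:=RN/D\in[1+\delta,2].\label{eq:alpha}
\end{equation}
These replicas have more than $D$ degrees of freedom. We show that small displacements of them can reproduce a Gaussian noise to any polynomial precision in $p$. We extend $\Phi$ to $(\C^{n})^{p}$ by the same formula.

\begin{lem}\label{lem:absorb}
Fix $t>0$ and put $\sigma^{2}=p^{-3\delta}$. For large $p$ one can construct a standard Gaussian tensor $W_{0}$, independent of $(x^{i})_{i\leq R}$, and random points $y^{i}\in(\C^{n})^{p}$ such that
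\begin{gather}
\E\Big\|\sqrt{N}\sum_{i\leq R}\big(\Phi(y^{i})-\Phi(x^{i})\big)-\sigma W_{0}\Big\|^{2}\leq p^{-t}D,\label{eq:abs1}\\
\E\|\Phi(y^{i})-\Phi(x^{i})\|^{2}\leq2p^{-2\delta}\quad\text{for all }i\leq R.\label{eq:abs2}
\end{gather}
\end{lem}

\subsection{Two auxiliary lemmas}

The first lemma says that the tangent spaces at the replicas cover almost all directions.

\begin{lem}\label{lem:edge}
Fix an integer $q\geq1$. For large $p$ and $\eta\in[1/p,1]$, the expected number of eigenvalues of $A=\sum_{i\leq R}P_{x^{i}}$ below $\eta$ is at most $C\eta^{q}D$.
\end{lem}

\begin{proof}
We follow the resolvent proof of the Marchenko--Pastur law \cite{MP}. Complete each $x_{s}^{i}$ to a Haar distributed orthonormal basis of $\C^{n}$. This writes $P_{x^{i}}=U_{i}U_{i}^{*}$, where the $U_{i}$ are i.i.d. $D\times N$ isometries, each column of which has the law of $\Phi(x)$. By (\ref{eq:fourth}),
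\begin{equation}
\E\|U_{i}^{*}Y\|^{4}\leq N^{2}D^{-3/2}\|Y\|^{4}\quad\text{for any fixed }Y\in V.\label{eq:U4}
\end{equation}

For any $\eta\geq1/p$ put $Q=(A+\eta)^{-1}$, $Q_{i}=(A-P_{x^{i}}+\eta)^{-1}$ and $M_{i}=U_{i}^{*}Q_{i}U_{i}$. Then
\[
Q_{i}-Q=Q_{i}U_{i}(I+M_{i})^{-1}U_{i}^{*}Q_{i},\qquad U_{i}^{*}QU_{i}=M_{i}(I+M_{i})^{-1}.
\]
The first identity, (\ref{eq:U4}) and the Efron--Stein inequality show that for fixed unit vectors $Y,Y'$,
\[
\operatorname{Var}\langle Y,QY'\rangle\leq R\,\eta^{-4}N^{2}D^{-3/2}\leq D^{-1/2+o(1)}.
\]
The same bound holds for $Q_{i}$. The group $U(n)^{p}$ acts irreducibly on $V$, so $\E Q=gI$ and $\E Q_{i}=g'I$ for some positive $g=g(\eta)$ and $g'$. Moreover $|g-g'|\leq N/(\eta D)$. As $U_{i}$ is independent of $Q_{i}$, we conclude that $\E\|M_{i}-gI\|_{\HS}\leq D^{-1/4+o(1)}$.

Substituting in $D-\eta\tr Q=\sum_{i}\tr M_{i}(I+M_{i})^{-1}$, we obtain
\[
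\Big|\eta g+\frac{\alpha g}{1+g}-1\Big|\leq D^{-1/4+o(1)}.
\]
The expression inside the absolute value increases in $g>0$ with slope at least $\eta$. It vanishes at $g_{0}(\eta)=\int(u+\eta)^{-1}d\nu(u)$, where $\nu$ is the Marchenko--Pastur law on $[(\sqrt{\alpha}-1)^{2},(\sqrt{\alpha}+1)^{2}]$. So $\eta|g(\eta)-g_{0}(\eta)|\leq D^{-1/4+o(1)}$.

Finally, for $u\geq0$,
\[
\mathbf{1}\{u<\eta\}\leq\prod_{k=1}^{q}\frac{(k+1)\eta}{u+k\eta}=\sum_{k=1}^{q}c_{k,q}\frac{k\eta}{u+k\eta},
\]
with coefficients $c_{k,q}$ which do not depend on $\eta$. By (\ref{eq:alpha}), the product has integral at most $C\eta^{q}$ under $\nu$. Under the expected spectral measure of $A$ its integral differs from this by at most $D^{-1/4+o(1)}$, which is smaller than $\eta^{q}$.
\end{proof}

For $u=(u^{i})_{i\leq R}$ with $u^{i}\in\bigoplus_{s}(x_{s}^{i})^{\perp}$, define the holomorphic polynomial map
\[
F(u)=\sum_{i\leq R}\Phi(x^{i}+u^{i}),
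\]
and let $J(u)$ be its derivative. Note that $J(0)J(0)^{*}=A$. Let $\|\cdot\|_{2q}$ denote the Schatten norm of a matrix.

\begin{lem}\label{lem:jac}
Fix an even integer $q\geq2$. Given $(x^{i})$, let $Z$ have i.i.d. centered complex Gaussian coordinates of variance $\rho/N$, where $\rho\leq1/(2q)$. Then $\E\|J(Z)-J(0)\|_{2q}^{2q}\leq C\rho^{q}D$.
\end{lem}

\begin{proof}
Let $x\in S$ and $u,w\in\bigoplus_{s}x_{s}^{\perp}$. We have the orthogonal decomposition, indexed by sets of species $E$,
\[
\big(d\Phi(x+u)-d\Phi(x)\big)w=\sum_{|E|\geq2}\ \sum_{s\in E}w_{s}\otimes\bigotimes_{s'\in E\setminus\{s\}}u_{s'}\otimes\bigotimes_{s'\notin E}x_{s'}.
\]
By Cauchy--Schwarz in the inner sum, its squared norm is at most
\[
\|w\|^{2}\sum_{k\geq1}\frac{k+1}{k!}\|u\|^{2k}\leq2\|w\|^{2}\|u\|^{2}e^{\|u\|^{2}}.
\]
Hence $(J(Z)-J(0))(J(Z)-J(0))^{*}=\sum_{i}Y_{i}$, where the $Y_{i}$ are i.i.d. positive semidefinite matrices of rank at most $N$ and operator norm at most $2\|Z^{i}\|^{2}e^{\|Z^{i}\|^{2}}$.

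The variable $\|Z^{i}\|^{2}/\rho$ is an average of standard exponential variables. By Jensen's inequality, $\E\tr Y_{i}\leq CN\rho$ and $\E\tr Y_{i}^{q}\leq CN\rho^{q}$. By irreducibility, $\E Y_{i}$ is a multiple of $I$, so $\sum_{i}\E Y_{i}\leq C\rho I$. The matrix Rosenthal inequality \cite[Corollary 7.4]{MJCFT} states that for independent positive semidefinite matrices,
\[
\E\tr\Big(\sum_{i}Y_{i}\Big)^{q}\leq C_{q}\Big(\tr\Big(\sum_{i}\E Y_{i}\Big)^{q}+\sum_{i}\E\tr Y_{i}^{q}\Big).
\]
Both terms on the right are at most $C\rho^{q}D$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:absorb}}

Put $c=p^{-\delta}$ and $\tau_{0}=\sigma^{2}/N$. Let $B_{\tau}$ be a complex Brownian motion in $V$ with $\E B_{\tau}B_{\tau}^{*}=\tau I$, independent of $(x^{i})$. Let $u_{\tau}$ solve
\[
du_{\tau}=\Theta(u_{\tau})\,dB_{\tau},\quad u_{0}=0,\qquad\text{where}\quad\Theta=J^{*}f(JJ^{*}),\quad f(\lambda)=\frac{1}{\max(\lambda,c)}.
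\]
The coefficient $\Theta$ is locally Lipschitz and satisfies $\Theta\Theta^{*}\leq c^{-1}I$. So the solution exists for all times and has moments of all orders. We define
\[
y^{i}=x^{i}+u_{\tau_{0}}^{i},\qquad\sigma W_{0}=\sqrt{N}B_{\tau_{0}}.
\]

We first compare $u_{\tau}$ with a standard complex Gaussian vector $Z$ in the same space. We claim that conditionally on $(x^{i})$, for any real plurisubharmonic polynomial $\Psi$ in $(u,\bar{u})$,
\begin{equation}
\E\Psi(u_{\tau})\leq\E\Psi\big(\sqrt{\tau/c}\,Z\big).\label{eq:psh}
\end{equation}
Indeed, $\Psi_{a}(u)=\E\Psi(u+\sqrt{a/c}\,Z)$ is again a plurisubharmonic polynomial. Its complex Hessian $\mathcal{H}_{a}$ is thus positive semidefinite, and $\partial_{a}\Psi_{a}=c^{-1}\tr\mathcal{H}_{a}$. By It\^o's formula the drift of $a\mapsto\Psi_{\tau-a}(u_{a})$ is $\tr\big(\mathcal{H}_{\tau-a}(\Theta\Theta^{*}-c^{-1}I)\big)\leq0$. This proves (\ref{eq:psh}).

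A convex function of a holomorphic map is plurisubharmonic. In particular, (\ref{eq:psh}) applies to
\[
\|\Phi(x^{i}+u^{i})-\Phi(x^{i})\|^{2}=\prod_{s\leq p}(1+\|u_{s}^{i}\|^{2})-1.
\]
Since $N\tau_{0}/c=p^{-2\delta}$, its expectation at time $\tau_{0}$ is at most $(1+p^{-2\delta}/p)^{p}-1$, which gives (\ref{eq:abs2}). For a fixed even $q$, (\ref{eq:psh}) and Lemma \ref{lem:jac} also give
\begin{equation}
\E\|J(u_{\tau})-J(0)\|_{2q}^{2q}\leq Cp^{-2\delta q}D,\qquad\tau\leq\tau_{0}.\label{eq:Jmoves}
\end{equation}

Let $\mathcal{N}_{\tau}$ be the number of eigenvalues of $J(u_{\tau})J(u_{\tau})^{*}$ below $c$. By the min-max principle, $\mathcal{N}_{\tau}$ is at most the number of eigenvalues of $A$ below $4c$, plus the number of singular values of $J(u_{\tau})-J(0)$ above $\sqrt{c}$. From Lemma \ref{lem:edge} and (\ref{eq:Jmoves}),
\[
\E\mathcal{N}_{\tau}\leq C\big(c^{q}+c^{-q}p^{-2\delta q}\big)D\leq Cp^{-\delta q}D.
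\]

Since $F$ is holomorphic, It\^o's formula for it has no second order term, and
\[
F(u_{\tau_{0}})-F(0)-B_{\tau_{0}}=\int_{0}^{\tau_{0}}(J\Theta-I)(u_{\tau})\,dB_{\tau}.
\]
The matrix $I-J\Theta$ has eigenvalues in $[0,1]$ and rank $\mathcal{N}_{\tau}$. By the It\^o isometry, the left-hand side of (\ref{eq:abs1}) is at most $CN\tau_{0}\,p^{-\delta q}D$. Choosing $q>t/\delta$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:star}}

Choose $R$ divisible by $m$ with $\alpha=RN/D\in[1+\delta,1+2\delta]$. Assign to each $i\leq R$ a label $l(i)\in\{1,\ldots,m\}$, using each label $R/m$ times. Take $x^{i}$, $y^{i}$ and $W_{0}$ from Lemma \ref{lem:absorb}, with $t+1$ in place of $t$. Independently of these and of each other, take uniform phases $\theta_{i}$, standard Gaussian tensors $W_{1},\ldots,W_{m}$, and a tensor $X$ as in Proposition \ref{prop:ladder} with $\epsilon=\sigma^{2}=p^{-3\delta}$. The rank of $X$ is at most $5\delta D/N$.

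Put $\omega^{2}=p^{-(1-\delta)/m}$ and $\lambda=(1-\delta)N\log p$. For large $p$ we have $(1+\lambda/D)^{R/m}\geq\omega^{-2}$. So we can choose $a_{i}\geq0$ such that for all $i$ and $l$,
\[
a_{i}^{2}\leq\lambda\Big(\omega^{2}+\frac{1}{D}\sum_{j<i:\,l(j)=l(i)}a_{j}^{2}\Big),\qquad\omega^{2}+\frac{1}{D}\sum_{i:\,l(i)=l}a_{i}^{2}=1.
\]
Define
\[
Y_{0}=\sigma W_{0}+X+\sqrt{N}\sum_{i\leq R}\Phi(x^{i}),\qquad Y_{l}=\omega W_{l}+\sum_{i:\,l(i)=l}a_{i}\theta_{i}\Phi(x^{i}).
\]

By Proposition \ref{prop:ladder}, we may replace $\sigma W_{0}+X$ by a standard Gaussian tensor at a cost of $D^{4/9}$ in $\W$. We then replace the $R$ links by Gaussian vectors one at a time, as in Section \ref{sec:hide}. At each step we apply Lemma \ref{lem:step} to the components $0$ and $l(i)$, normalized by their current standard deviations. The normalized link has squared norm at most $N+\lambda\leq(1-\delta/2)N\log p$, so the lemma applies. We obtain a coupling with $\bG$ for which
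\begin{equation}
\E\big\|(Y_{0},Y_{1},\ldots,Y_{m})-(\sqrt{1+\alpha}\,G_{0},G_{1},\ldots,G_{m})\big\|\leq2D^{4/9}.\label{eq:couple}
\end{equation}

Now displace the replicas, and set
\[
X_{0}=X+\sqrt{N}\sum_{i\leq R}\Phi(y^{i}),\qquad X_{l}=\sum_{i:\,l(i)=l}a_{i}\theta_{i}\Phi(y^{i}).
\]
By (\ref{eq:abs1}), $\E\|Y_{0}-X_{0}\|^{2}\leq p^{-t-1}D$. The phases are independent of $(x^{i},y^{i})_{i\leq R}$ and $m\geq1/\delta$. So for $l\geq1$, by (\ref{eq:abs2}),
\[
\E\|Y_{l}-X_{l}\|^{2}\leq\omega^{2}D+2p^{-2\delta}\sum_{i:\,l(i)=l}a_{i}^{2}\leq3\omega^{2}D.
\]

The tuple $(X_{0}/\sqrt{1+\alpha},X_{1},\ldots,X_{m})$ is a sum of at most $(1+7\delta)D/N$ links. By (\ref{eq:couple}) and Markov's inequality, it approximates $\bG$ to the precision $\be$ with probability $1-o(1)$. On the complementary event we use the bound $\rk(\bG;\be)\leq(m+1)D/N$.\qed

\section{\label{sec:transfer}Arbitrary couplings: proof of Propositions \ref{prop:random} and \ref{prop:transfer}}

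By (\ref{eq:iso}), $(D/N)P_{x}T$ is an unbiased estimator of $T$ of border rank at most $2$. We average independent copies of it, as in Maurey's empirical method \cite{Pisier}. We can afford only $o(D/N)$ copies, so the error of the average will be much larger than $T$. We show, however, that it can be hidden in a Gaussian tensor.

\subsection{Two auxiliary lemmas}

The covariance of $P_{x}T$ is spread out as soon as $T$ has no large tangential projection.

\begin{lem}\label{lem:cov}
For large $p$ the following holds. If $L\geq1$, $\|T\|^{2}\leq D$ and $\|P_{x}T\|^{2}\leq LN$ for all $x\in S$, then
\[
\|\E P_{x}TT^{*}P_{x}\|_{\HS}^{2}\leq CLN^{2}/D.
\]
\end{lem}

\begin{proof}
Decompose $TT^{*}=\sum_{E}A_{E}$ orthogonally over sets of species $E$, where $A_{E}$ is a combination of tensor products of traceless matrices on $E$ and identity matrices off $E$. Let $a_{k}=\sum_{|E|=k}\|A_{E}\|_{\HS}^{2}$, so that $\sum_{k}a_{k}\leq D^{2}$.

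For a uniform rank-one projection $\pi$ on $\C^{n}$ and any matrix $B$, we have $\E\pi B\pi=(B+(\tr B)I)/(n(n+1))$. Put $\pi(z)=\pi+z(I-\pi)$. It follows that for traceless $B$,
\[
\E\pi(z)\pi(w)=\frac{1+(n-1)zw}{n}\,I,\qquad\E\pi(z)B\pi(w)=\frac{1+n(z+w)+(n^{2}-n-1)zw}{n(n+1)}\,B.
\]
The projection $P_{x}$ is the coefficient of $z$ in $\bigotimes_{s}\pi_{s}(z)$. Extracting the coefficient of $zw$, for $|E|=k$,
\[
\E P_{x}A_{E}P_{x}=\frac{(p-k)(n-1)+k(n^{2}-n-1)+k(k-1)n^{2}}{D(n+1)^{k}}\,A_{E}.
\]
The numerator lies between $0$ and $N+k^{2}n^{2}$. It therefore suffices to prove that
\begin{equation}
\sum_{k}\frac{N^{2}+k^{4}n^{4}}{(n+1)^{2k}}\,a_{k}\leq CLN^{2}D.\label{eq:target}
\end{equation}

The same generating function gives $\tr(P_{x}A_{E})=(N-nk)\langle\Phi(x),A_{E}\Phi(x)\rangle$. The functions $\langle\Phi(x),A_{E}\Phi(x)\rangle$ are orthogonal in $L^{2}(\mu)$, with squared norms $D^{-1}(n+1)^{-k}\|A_{E}\|_{\HS}^{2}$. Hence,
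\[
\frac{1}{D}\sum_{k}\frac{(N-nk)^{2}}{(n+1)^{k}}\,a_{k}=\E\|P_{x}T\|^{4}\leq LN\,\E\|P_{x}T\|^{2}\leq LN^{2}.
\]
With $k_{0}=3N/(4n)$, this yields $\sum_{k\leq k_{0}}(n+1)^{-k}a_{k}\leq16LD$. For $k\neq1$ we have $k^{4}n^{4}(n+1)^{-k}\leq Cn^{2}\leq CN^{2}$. So the terms of (\ref{eq:target}) with $k\leq k_{0}$ sum to at most $CLN^{2}D+n^{2}a_{1}$.

To bound $a_{1}$, let $\rho_{s}$ be the partial trace of $TT^{*}$ over all species other than $s$. Fix $x_{s}=e$ and average over the other species. Keeping only the terms of $P_{x}$ with index different from $s$,
\[
LN\geq\E\big[\|P_{x}T\|^{2}\,\big|\,x_{s}=e\big]\geq\frac{(p-1)(n-1)}{D/n}\langle e,\rho_{s}e\rangle.
\]
Thus $\rho_{s}\leq(2LD/n)I$, and $\|A_{\{s\}}\|_{\HS}^{2}\leq(n/D)\tr\rho_{s}^{2}\leq2LD$. This gives $n^{2}a_{1}\leq2n^{2}pLD\leq CLN^{2}D$.

Finally, $\frac{3}{2}(1-\frac{1}{n})\log(n+1)\geq\frac{9}{8}\log n$. This is clear for $n\geq4$ and is checked directly for $n=2,3$. So $(n+1)^{2k}\geq D^{9/8}$ for $k>k_{0}$, and these terms contribute at most $D^{7/8+o(1)}\leq D$ to (\ref{eq:target}).
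\end{proof}

\begin{lem}\label{lem:onestep}
Let $L=\log^{3}p$. For large $p$ and every $T\in V$ with $\|T\|^{2}\leq D$, there are standard Gaussian tensors $G,G'$ and a random tensor $X$ of border rank at most $5D/(LN)$ such that
\[
\E\|T-X-L^{3}(G-G')\|\leq\sqrt{D}/L.
\]
\end{lem}

\begin{proof}
As long as $\|P_{x}T\|^{2}>LN$ for some $x$, replace $T$ by $T-P_{x}T$. This lowers $\|T\|^{2}$ by more than $LN$, so there are at most $D/(LN)$ steps. After subtracting a tensor of border rank at most $2D/(LN)$, we may thus assume that $T$ satisfies the hypothesis of Lemma \ref{lem:cov}.

Let $R=\lceil D/(LN)\rceil$, and for independent $x^{i}\sim\mu$ set $X=\frac{D}{RN}\sum_{i\leq R}P_{x^{i}}T$. Its border rank is at most $2R$, and
\[
L^{-3}(T-X)=\sum_{i\leq R}v_{i},\qquad v_{i}=a\Big(\frac{N}{D}T-P_{x^{i}}T\Big),\qquad a=\frac{D}{RNL^{3}}\leq L^{-2}.
\]
Let $v,v'$ be independent copies of $v_{i}$, built from $x,x'$, and let $z=2\re\langle v,v'\rangle$. Since $\E v=0$, by (\ref{eq:kernel}) and the Poincar\'e inequality,
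\[
\W(W+v,W)^{2}\leq\|\E\ell_{v}-1\|_{2}^{2}=\E e^{z}-1\leq2\|\E vv^{*}\|_{\HS}^{2}+\E|z|^{3}e^{|z|}.
\]

We have $0\leq\E vv^{*}\leq a^{2}\E P_{x}TT^{*}P_{x}$, so the first term is at most $Ca^{4}LN^{2}/D$. Since $a^{2}\|P_{x}T\|^{2}\leq N$,
\[
|z|\leq2N\|P_{x}P_{x'}\|_{\mathrm{op}}+6N^{3/2}D^{-1/2}.
\]
By H\"older's inequality and Lemma \ref{lem:overlap}(iv), the second term is at most $D^{-9/8+o(1)}$. Removing the $v_{i}$ one at a time, and using that $L^{3}RaN=D$,
\[
L^{3}\,\W\big(W+L^{-3}(T-X),\,W\big)\leq Ca\sqrt{L}\sqrt{D}+D^{7/16+o(1)}\leq\sqrt{D}/L.
\]
Take $G'=W$, and let $G$ be optimally coupled with $W+L^{-3}(T-X)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}

We iterate Lemma \ref{lem:onestep}. To make the construction measurable, we first round the tensor to a fixed finite $\sqrt{D}/L$-net of the ball of radius $\sqrt{D}$. This at most doubles the error bound.

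Let $T^{(0)}=T$ and $j_{0}=\lceil t\log_{2}p\rceil$. At step $0\leq j<j_{0}$, conditionally on the past, sample $(X^{(j)},G^{(j)},G'^{(j)})$ from the lemma. We apply it to $2^{j}T^{(j)}$ if $\|T^{(j)}\|\leq2^{-j}\sqrt{D}$, and to $0$ otherwise. Set
\[
T^{(j+1)}=T^{(j)}-2^{-j}\big(X^{(j)}+L^{3}(G^{(j)}-G'^{(j)})\big).
\]
By Markov's inequality, $\|T^{(j)}\|\leq2^{-j}\sqrt{D}$ for all $j\leq j_{0}$, except on an event of probability at most $4j_{0}/L\leq C/\log^{2}p$.

Given the past, $G^{(j)}$ is always standard Gaussian. So the tensors $G^{(j)}$ are i.i.d., and the same is true of the $G'^{(j)}$. With $K=L^{3}(\sum_{j<j_{0}}4^{-j})^{1/2}$, we obtain standard Gaussian tensors $G,G'$ such that
\[
T=\sum_{j<j_{0}}2^{-j}X^{(j)}+K(G-G')+T^{(j_{0})}.
\]
Let $X$ be the first sum, whose border rank is at most $5j_{0}D/(LN)$. On the exceptional event we also add $T^{(j_{0})}$ to $X$. By (\ref{eq:generic}), this raises the expected border rank by at most $CD/(N\log^{2}p)$.\qed

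\subsection{Proof of Proposition \ref{prop:transfer}}

Slice along the first $b$ species,
\[
T_{l}=\sum_{j\in[n]^{b}}e_{j}\otimes T_{l,j},\qquad T_{l,j}\in V_{p},
\]
where $e_{j}$ is the standard basis of $V_{b}$. Define $w\in V_{b}$, with nonnegative entries, by
\[
w_{j}^{2}=\frac{1}{D_{p}}\sum_{l=0}^{m}\ \sum_{j':\,j'_{1}=j_{1}}\|T_{l,j'}\|^{2}.
\]
Since $w_{j}$ depends only on $j_{1}$, the tensor $w$ has rank at most one. Since $n^{b-1}<M$, we have $\|w\|^{2}\leq M(m+1)n^{b}$. We may write $T_{l,j}=w_{j}\hat{T}_{l,j}$ with $\|\hat{T}_{l,j}\|^{2}\leq D_{p}$.

For each $(l,j)$, Proposition \ref{prop:random} applied to $\hat{T}_{l,j}$ provides a joint law for $(X,G,G')$. Let $\bG'=(G'_{0},\ldots,G'_{m})$ be independent standard Gaussian tensors. Given $\bG'$, and independently over $(l,j)$, sample $(X_{l,j},G_{l,j})$ from the conditional law of $(X,G)$ given $G'=G'_{l}$. For each fixed $j$, the tuple $\bG^{j}=(G_{0,j},\ldots,G_{m,j})$ then has the same law as $\bG$. Moreover,
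\begin{equation}
T_{l}=\sum_{j}w_{j}e_{j}\otimes\big(KG_{l,j}+X_{l,j}+Z_{l,j}\big)-K\,w\otimes G'_{l},\qquad\|Z_{l,j}\|\leq p^{-t}\sqrt{D_{p}}.\label{eq:shared}
\end{equation}

In (\ref{eq:shared}), replace $\bG'$ and each $\bG^{j}$ by an optimal approximation by links to precision $\be$. Drop the terms $Z_{l,j}$, and approximate each $X_{l,j}$ arbitrarily well by a tensor whose rank is at most the border rank of $X_{l,j}$. The tensor product of a link with $e_{j}$ or with $w$ is again a link. The expected number of links used is therefore at most
\[
(n^{b}+1)\,\E\rk(\bG;\be)+Cn^{b}D_{p}/(N_{p}\log^{2}p).
\]
The dependence between different $\bG^{j}$ plays no role here.

For large $p$, the squared error in component $l$ is at most
\[
9K^{2}\epsilon_{l}D_{p}\|w\|^{2}\leq36M(m+1)(\log p)^{18}\epsilon_{l}D_{p+b}<(\log p)^{19}\epsilon_{l}D_{p+b}.
\]
Some realization uses no more links than the expected number, which completes the proof.\qed

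\section{\label{sec:final}Approximate rank: proof of Theorems \ref{thm:main} and \ref{thm:rank}}

For fixed $t>0$ and $\epsilon=p^{-t}$, Theorem \ref{thm:rank} says that both $r_{\epsilon}(G)$ and $\max_{T}r_{\epsilon}(T)$ are asymptotic to $\frac{t}{1+t}\frac{D}{N}$. Theorem \ref{thm:main} follows by taking $t$ slightly below and slightly above $\gamma/(1-\gamma)$. It remains to prove Theorem \ref{thm:rank}.

\subsection{The lower bound}

Fix $\delta\in(0,1)$ and let $\gamma=(1-\delta)\log(1/\epsilon)/\log(p/\epsilon)$. Since $\epsilon\leq1/2$,
\[
\frac{1}{C\log p}\leq\gamma\leq\frac{\log(1/\epsilon)}{\log p}.
\]
Hence $\gamma\log(2e/\gamma)=o(\log(1/\epsilon))$. By Proposition \ref{prop:lower}, for large $p$,
\[
\P\big(r_{\epsilon}(G)\leq\gamma D/N\big)\leq\epsilon^{\delta D/2}.
\]
This is the lower bound in (\ref{eq:rankG}).

\subsection{The upper bounds}

Passing to subsequences, we may assume that $\log(1/\epsilon)/\log p\to t\in[0,\infty]$. If $t=\infty$, both upper bounds follow from (\ref{eq:generic}).

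Suppose that $t=0$, so that $\log(p/\epsilon)\sim\log p$, and fix a small $\delta>0$. Proposition \ref{prop:ladder}, with $\epsilon^{1+\delta}$ in place of $\epsilon$, gives a tensor $X$ such that $\|G-X\|\leq(2^{-\delta/2}+o(1))\sqrt{\epsilon}\,\|G\|$ with probability tending to $1$. Letting $\delta\to0$ proves the upper bound in (\ref{eq:rankG}).

Next, for $\epsilon'\in[1/p,1]$, apply the same proposition with $\epsilon'/8$. The resulting $X$ satisfies $\|G-X\|^{2}<\epsilon'D$, except with probability $D^{-1/18+o(1)}$. By (\ref{eq:generic}), for $m=0$,
\[
\E\rk(G;\epsilon')\leq(1+3\delta)\frac{\log(8/\epsilon')}{\log p}\frac{D}{N}.
\]
Insert this in Proposition \ref{prop:transfer} at order $p-b$, with $\epsilon'=\epsilon/\log^{19}p$. Letting $\delta\to0$ and $M\to\infty$ proves (\ref{eq:rankT}) when $t=0$.

For $0<t<\infty$ we need to arrange the blocks of a tensor so that links between them have rank one. Call $j,j'\in[n]^{b}$ \emph{adjacent} if they differ in exactly one coordinate. In that case every linear combination of $e_{j}$ and $e_{j'}$ has rank at most one. The coloring below is the syndrome map of a Hamming-type code. For the use of such codes in the study of generic ranks, see \cite{CGG}.

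\begin{lem}\label{lem:color}
For any $Q\geq2$ and $n\geq2$ there are $b\leq Q^{2}$ and a partition of $[n]^{b}$ into at least $Q$ classes, such that between any two classes there is a bijection which maps each point to an adjacent one.
\end{lem}

\begin{proof}
If $n\geq Q$, take $b=1$ and the partition into singletons. Otherwise, choose $a$ with $Q\leq n^{a}\leq Q^{2}$, and index $b=n^{a}-1$ coordinates by the nonzero elements $h\in\Z_{n}^{a}$. The classes are the fibers of the map $j\mapsto\sum_{h}j_{h}h$ from $\Z_{n}^{b}$ onto $\Z_{n}^{a}$. Adding $1$ to the coordinate $h$ maps the fiber of $g$ bijectively to the fiber of $g+h$.
\end{proof}

Now let $0<t<\infty$. It suffices to prove (\ref{eq:rankT}), which in this case implies the upper bound in (\ref{eq:rankG}). Fix a small $\delta>0$, let $m=\lceil1/\delta\rceil$, and let $k$ be the least integer with $(1-3\delta)k/m>t$. Apply Lemma \ref{lem:color} with $Q=(k+m)/\delta$, and write
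\[
T=\sum_{j\in[n]^{b}}e_{j}\otimes T_{j},\qquad T_{j}\in V_{p'},\quad p'=p-b.
\]

Collect the classes into groups of $k+m$. At most a fraction $\delta$ of the blocks $T_{j}$ are left over, and we represent each of them exactly, with border rank at most $D_{p'}/N_{p'}$. In each group, call $k$ of the classes \emph{cancelled} and the other $m$ \emph{surviving}. The bijections of the lemma assign to each cancelled block $m$ adjacent surviving blocks, one from each surviving class of its group. Each surviving block is assigned to exactly $k$ cancelled ones.

Go through the cancelled blocks one at a time. Apply Corollary \ref{cor:star}, with $t+1$ in place of $t$, to the cancelled block and the current residuals of its $m$ assigned blocks. Then subtract the resulting links. By adjacency, each link is a tensor of rank at most one in $V_{p}$.

At the end, the squared norm of each cancelled block has been multiplied by at most $(p')^{-t-1}$, and that of each surviving block by at most $(p')^{-(1-3\delta)k/m}$. For large $p$ both factors are below $\epsilon$. Therefore, for every $T\neq0$,
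\[
r_{\epsilon}(T)\leq n^{b}\Big((1+9\delta)\frac{k}{k+m}+\delta\Big)\frac{D_{p'}}{N_{p'}}=\Big((1+9\delta)\frac{k}{k+m}+\delta+o(1)\Big)\frac{D}{N}.
\]
As $\delta\to0$, $k/(k+m)$ tends to $t/(1+t)$, which is the limit of $\log(1/\epsilon)/\log(p/\epsilon)$. This completes the proof of Theorem \ref{thm:rank}.\qed

\section*{Appendix: overlaps of independent configurations}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For a uniform unit vector $x_{s}\in\C^{n}$, the matrix $\E(x_{s}x_{s}^{*})^{\otimes k}$ is $\binom{n+k-1}{k}^{-1}$ times the projection on the symmetric tensors. Since $2/(n+1)\leq n^{-1/2}$, the case $k=2$ shows that for $x\sim\mu$ and any $Y\in V$,
\begin{equation}
\E|\langle\Phi(x),Y\rangle|^{4}\leq\Big(\frac{2}{n(n+1)}\Big)^{p}\|Y\|^{4}\leq D^{-3/2}\|Y\|^{4}.\label{eq:fourth}
\end{equation}

\begin{lem}\label{lem:overlap}
Let $x,x'\sim\mu$ be independent, $\xi=\xi(x,x')$ and $\zeta=\|P_{x}P_{x'}\|_{\mathrm{op}}$. For large $p$:
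\begin{enumerate}
\item[(i)] $\E|\xi|^{4}\leq D^{-3/2}$.
\item[(ii)] $\P(|\xi|\geq\rho)\leq\rho^{-2N}p^{-N}$ for all $\rho>0$.
\item[(iii)] $\E\exp\big(\frac{1}{4}N\log p\cdot\min(1,p^{2}|\xi|)\big)\leq N$.
\item[(iv)] $\E\zeta^{4}\leq D^{-3/2+o(1)}$ and $\E e^{8N\zeta}\leq p^{2}N$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is a case of (\ref{eq:fourth}). In general,
\begin{equation}
\E|\xi|^{2k}=\binom{n+k-1}{k}^{-p}\leq\min\Big\{\Big(1+\frac{n-1}{k}\Big)^{-pk},\ \Big(1+\frac{k}{n-1}\Big)^{-N}\Big\}.\label{eq:moments}
\end{equation}
Taking $k=N$ gives (ii).

For (iii), put $Z=\min(1,p^{2}|\xi|)$, $a=\frac{1}{4}N\log p$ and $k_{0}=(n-1)\lfloor\sqrt{p}\rfloor$. We use that
\[
\E e^{aZ}\leq2\sum_{k\geq0}\frac{a^{2k}\,\E Z^{2k}}{(2k)!}.
\]
If $1\leq k\leq k_{0}$, then $u=(n-1)/k\geq p^{-1/2}$. By the first bound in (\ref{eq:moments}), the $k$-th term is at most
\[
\Big(\frac{eap^{2}}{2k}\Big)^{2k}(1+u)^{-pk}\leq\Big(\frac{p^{8}u^{2}}{(1+u)^{p}}\Big)^{k}\leq\Big(\frac{p^{8}}{(1+p^{-1/2})^{p-2}}\Big)^{k}\leq1.
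\]
If $k>k_{0}$, the second bound gives $\E Z^{2k}\leq\E Z^{2k_{0}}\leq p^{4k_{0}}p^{-N/2}$. These terms sum to at most $p^{N/4+4N/\sqrt{p}-N/2}\leq1$. So $\E e^{aZ}\leq2(k_{0}+2)\leq N$.

For (iv), let $\xi_{s,s'}$ be the product defining $\xi$ with the factors $s\neq s'$ omitted. A unit vector in the range of $P_{x}$ has the form $d\Phi(x)u$ with $\sum_{s}\|u_{s}\|\leq\sqrt{p}$. Expanding the inner product of two such vectors,
\[
\zeta\leq\max_{s\neq s'}\min\big(1,p|\xi_{s,s'}|\big).
\]
Both bounds now follow by applying (i) and (iii) at order $p-2$ and summing over the pairs $(s,s')$.
\end{proof}

\end{document}
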